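\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\et}{\tilde{\bm{e}}}
\newcommand{\w}{\bm{w}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ke}{\kappa_{\varepsilon}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\bar{\sigma}}
\newcommand{\cass}{\mathcal{A}^{i,j}_{\varepsilon}}
\newcommand{\casm}{\mathcal{A}^{\mathcal{I},j}_{\varepsilon}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{\huge \bf A Short Proof and a Correction of the Limits on the\\ Risk of Cascading Collisions in Time-Delayed Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the lower estimate, due to Liu, Somarakis, and Motee, of the best achievable risk of cascading collision in a noisy platoon with delayed communication. As in their work, the graph is connected and undirected, and the design lies in a fixed compact subset of the stability region. We replace their trace inequality and three-variable optimization by one variance bound, applied to a regression residual. It shows that their limit for uncorrelated vehicle pairs also holds for positively correlated pairs. Under an explicit condition on the parameters, this implies their estimate for positively correlated pairs. For uniform noise and at least four vehicles, we show that the latter estimate is false whenever the condition fails, and that our bound is the exact infimum for non-adjacent, positively correlated pairs. The closed-form risk and the covariance limits are derived from the dynamics along the way.
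\end{abstract}

\section{Introduction}

Noise and communication delay restrict what feedback can achieve in a network. In a platoon of vehicles, weak coupling lets disturbances accumulate, while strong coupling on outdated information causes oscillation. As a result, the fluctuations of the inter-vehicle distances cannot be made arbitrarily small. Somarakis, Ghaedsharaf, and Motee \cite{SGM} turned this fact into limits on the risk of a single collision.

The risk of a further collision, given that one has occurred, was studied through Value-at-Risk in \cite{LSM21,LSM22} and through Average Value-at-Risk (AV@R) in \cite{LSM}. The last paper obtains a closed-form risk \cite[Theorem 2]{LSM} and limits on the covariance of the distances \cite[Theorem 4]{LSM}. These lead to its main result on general graphs, \cite[Theorem 5]{LSM}.\footnote{Statements and numbering refer to the arXiv version of \cite{LSM}.} That theorem asserts that the risk at pair $j$ after a collision at pair $i$ is at least $\mathcal{A}_+$, $\mathcal{A}_0$, or $\mathcal{A}_-=0$, according to whether the covariance $\sigma_{ij}$ of the two distances is positive, zero, or negative. The three constants do not depend on the graph. The proof bounds each covariance entry by a trace inequality and three eigenvalue computations. It then optimizes the AV@R over two variances and a covariance, using first and second derivatives and a study of the boundary faces.

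{\it Our Contributions:} We show that neither the entrywise bounds nor the optimization is needed. Let $\et_k=\bm{e}_{k+1}-\bm{e}_k$ and $\gamma=\sigma_{ij}/\sigma_{ii}$. The conditional variance of the $j$'th distance is the ordinary variance of the positions along the vector $\w=\et_j-\gamma\et_i$. By Parseval's identity it is at least $\slo\|\w\|^2$, where $\slo$ is the least variance that an admissible mode can have. Since $\et_i^T\et_j\le 0$,
\[
  \|\w\|^2=2-2\gamma\,\et_i^T\et_j+2\gamma^2\ \ge\ 2 \qquad\text{whenever } \gamma\ge 0 .
\]
For $\gamma\ge0$ the collision also cannot raise the mean of the $j$'th distance. These two facts give the bound $\mathcal{A}_0$ for all $\sigma_{ij}\ge 0$ (Theorem \ref{thm:main}).

The theorem of \cite{LSM} cannot be proved exactly as printed, because its case $\sigma_{ij}>0$ is false for some parameters. If $\mathcal{A}_+\le\mathcal{A}_0$, that case follows from our bound. If $\mathcal{A}_+>\mathcal{A}_0$, we give a counterexample for every number $n\ge4$ of vehicles (Theorem \ref{thm:sharp}). Sections \ref{sec:prelim} and \ref{sec:risk} derive the steady-state statistics and the risk formula, Section \ref{sec:limits} presents the limits, and Section \ref{sec:case} compares them numerically. All proofs are in the Appendix, and none of them uses a result of \cite{LSM}.

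The ingredients are known. The variance of a mode was computed in \cite{SGM}, and conditioning a normal vector through its regression residual is a textbook method \cite{Anderson}. Pandey and Motee \cite[proof of Theorem 2]{PM} apply the Parseval bound to the vector $\et_j$ to estimate the risk of a single collision. Monotonicity of the output covariance in the noise covariance appears in \cite[Lemma 1]{PLAM}. What we add is the use of the Parseval bound on the residual, together with the sign of $\et_i^T\et_j$, and the example showing sharpness. Sign-dependent limits on cascading risk have also been obtained in \cite{LPSM}, for the different model of first-order consensus with two-sided deviations.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\bm{e}_1,\dots,\bm{e}_n$ for the standard basis of $\R^n$, $\bm{1}_n$ for their sum, and $P=I_n-\frac1n\bm{1}_n\bm{1}_n^T$. The vectors $\et_i=\bm{e}_{i+1}-\bm{e}_i$, $1\le i\le n-1$, form a basis of $\bm{1}_n^{\perp}$, and
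\begin{equation}\label{eq:gram}
  t_{ij}:=\et_i^T\et_j=\begin{cases} 2, & \text{if } i=j\\ -1, & \text{if } |i-j|=1\\ 0, & \text{if } |i-j|>1.\end{cases}
\end{equation}
Graphs are connected and undirected, with nonnegative weights. The Laplacian $L$ of such a graph has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\bm{q}_1=\bm{1}_n/\sqrt n,\ \bm{q}_2,\dots,\bm{q}_n$.

\section{Problem Statement}

We use the model of \cite{LSM}. The positions $\bm{x}_t$ and velocities $\bm{v}_t$ of $n\ge3$ vehicles on a line obey
\begin{equation}\label{eq:dyn}
\begin{aligned}
  \mathrm{d}\bm{x}_t&=\bm{v}_t\,\mathrm{d}t,\\
  \mathrm{d}\bm{v}_t&=-L\bm{v}_{t-\tau}\,\mathrm{d}t-\beta L(\bm{x}_{t-\tau}-\bm{r})\,\mathrm{d}t+G\,\mathrm{d}\bm{\xi}_t,
\end{aligned}
\end{equation}
with deterministic continuous data on $[-\tau,0]$. Here $\tau>0$ is the delay, $\beta>0$ is a gain, and $\bm{r}=[r,2r,\dots,nr]^T$ for a target distance $r>0$. The process $\bm{\xi}_t$ is a standard Brownian motion in $\R^n$, and $G=\mathrm{diag}\{g_1,\dots,g_n\}$ has smallest entry $g_{\min}>0$ and largest entry $g_{\max}$ on its diagonal. The noise is {\it uniform} if $G=gI_n$. A {\it design} is a choice of the graph and of $\beta$. The $i$'th {\it pair} consists of vehicles $i$ and $i+1$.

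The {\it problem} is to bound from below, independently of the design, the steady-state risk of collision at one pair when another pair has collided.

\section{Preliminary Results}\label{sec:prelim}

\subsection{Stability of the Modes}

The $k$'th mode of \eqref{eq:dyn} has characteristic function $\chi_k(p)=p^2+\lambda_k(p+\beta)e^{-p\tau}$. All its zeros have negative real part when $(\lambda_k\tau,\beta\tau)$ lies in
\[
  S=\big\{(a\sin a,\,s_2)\ \big|\ 0<a<\pi/2,\ \ 0<s_2<a\cot a\big\};
\]
see \cite{SGM,YCC}. We call a design {\it stable} if this holds for $k=2,\dots,n$, which is the standing assumption of \cite{LSM}. We also use two standard facts on linear retarded equations. If all characteristic roots have negative real part, then all unforced solutions, including the fundamental one, decay exponentially \cite{Hale}. The response to additive noise is the unforced solution plus the convolution of the fundamental solution with the noise \cite{Mohammed}.

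\subsection{Steady-State Statistics}

For $(s_1,s_2)\in S$, let
\begin{equation}\label{eq:f}
  f(s_1,s_2)=\int_{\R}\frac{\mathrm{d}\omega}{(s_1s_2-\omega^2\cos\omega)^2+\omega^2(s_1-\omega\sin\omega)^2},
\end{equation}
and put $\nu_k=\frac{\tau^3}{2\pi}f(\lambda_k\tau,\beta\tau)>0$ for $k\ge2$.

\begin{lemma}\label{lem:steady}
For a stable design, $P(\bm{x}_t-\bm{r})$ converges in law to some $\bm{y}\sim\mathcal{N}(\bm{0},H)$, and for all $\w\in\R^n$,
\[
  g_{\min}^2\sum_{k=2}^n\nu_k(\bm{q}_k^T\w)^2\ \le\ \w^TH\w\ \le\ g_{\max}^2\sum_{k=2}^n\nu_k(\bm{q}_k^T\w)^2 .
\]
In particular, $H=g^2\sum_{k\ge2}\nu_k\bm{q}_k\bm{q}_k^T$ for uniform noise.
\end{lemma}

The steady-state distance of the $i$'th pair is therefore $\bar d_i=r+\et_i^T\bm{y}$. The distances have covariances $\sigma_{ij}=\et_i^TH\et_j$, and $\Sigma=[\sigma_{ij}]$ is positive definite by the lower bound in the lemma.

\subsection{Risk Measures}

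Fix $\varepsilon\in(0,1)$ and $c\ge1$. The AV@R of a continuous random distance $d$ is $\mathfrak{A}_\varepsilon=\mathbb{E}[d\mid d<\mathfrak{R}_\varepsilon]$, where $\mathfrak{R}_\varepsilon$ is the $\varepsilon$-quantile of $d$ \cite{RU}. The {\it risk} in \cite{LSM} is $\sup\{\delta\ge0\mid\mathfrak{A}_\varepsilon<r/(\delta+c)\}$, with $\sup\emptyset=0$. It equals $\Psi(\mathfrak{A}_\varepsilon)$, where
\begin{equation}\label{eq:psi}
  \Psi(x)=\begin{cases}0,&\text{if } x\ge r/c\\ r/x-c,&\text{if } 0<x<r/c\\ \infty,&\text{if } x\le0.\end{cases}
\end{equation}
The map $\Psi:\R\to[0,\infty]$ is continuous and non-increasing, and it is strictly decreasing on $(0,r/c]$. We set
\[
  \iota_\varepsilon=\mathrm{erf}^{-1}(2\varepsilon-1),\qquad \ke=\big(\sqrt{2\pi}\,\varepsilon\exp(\iota_\varepsilon^2)\big)^{-1}>0 .
\]

\section{Risk of Cascading Collisions}\label{sec:risk}

Let $\I$ be a set of observed pairs and let $j\notin\I$. We denote by $\casm$ the risk of $\bar d_j$ conditioned on $\bar d_k=d_k^*$ for all $k\in\I$, and we write $\cass$ when $\I=\{i\}$. The {\it regression coefficients} and the {\it residual vector} are
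\begin{equation}\label{eq:w}
  (\gamma_k)_{k\in\I}=\Sigma_{\I\I}^{-1}\Sigma_{\I j},\qquad \w=\et_j-\sum_{k\in\I}\gamma_k\et_k\ \in\ \bm{1}_n^\perp ,
\end{equation}
where subscripts select rows and columns of $\Sigma$. For $\I=\{i\}$ the only coefficient is $\gamma=\sigma_{ij}/\sigma_{ii}$.

\begin{theorem}\label{thm:formula}
For a stable design in the steady state, $\casm=\Psi(\tilde\mu-\ke\tilde\sigma)$, where
\[
  \tilde\mu=r+\sum_{k\in\I}\gamma_k(d_k^*-r),\qquad
  \tilde\sigma^2=\w^TH\w=\sigma_{jj}-\Sigma_{j\I}\Sigma_{\I\I}^{-1}\Sigma_{\I j}.
\]
\end{theorem}

Writing out the branches of $\Psi$ gives \cite[Theorem 2 and Corollary 1]{LSM}. For the limits below, the point is to keep $\tilde\sigma^2$ in the form $\w^TH\w$.

\begin{remark}
Two formulas of \cite{LSM} need adjusting in this comparison. The regression term in the mean in \cite[Lemma 3 and Corollary 1]{LSM} should have a plus sign, as it does in \cite[Lemma 2]{LSM}. Also, the covariance formula in \cite[Lemma 1]{LSM} requires uniform noise. It does not contain $g_1$, whereas \eqref{eq:H} below gives $\sigma_{11}=\nu_2(g_1^2+g_2^2)$ on the unweighted complete graph.
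\end{remark}

\section{Time-Delay Induced Limits on the Risk}\label{sec:limits}

Following \cite{LSM}, we consider the compact set
\[
  \bar S=\big\{(s_1,s_2)\ \big|\ 0.1\le s_2\le0.9,\ \ 0.1\le s_1\le s^*\sin s^*-0.1\big\}\subset S,
\]
where $s^*\in(0,\pi/2)$ solves $s^*\cot s^*=s_2$. A design is {\it admissible} if $(\lambda_k\tau,\beta\tau)\in\bar S$ for $k=2,\dots,n$. Let $\underline f$ and $\bar f$ be the infimum and supremum of $f$ on $\bar S$, and put
\[
  \slo=\frac{g_{\min}^2\tau^3}{2\pi}\,\underline f,\qquad \shi=\frac{g_{\max}^2\tau^3}{2\pi}\,\bar f .
\]
These satisfy $0<\slo<\shi<\infty$ (Lemma \ref{lem:f}). The limits in \cite{LSM} are stated for uniform noise, in which case these are the same constants. Since $\sum_{k\ge2}(\bm{q}_k^T\w)^2=\|\w\|^2$ on $\bm{1}_n^\perp$, Lemma \ref{lem:steady} gives, for every admissible design,
\begin{equation}\label{eq:key}
  \slo\,\|\w\|^2\ \le\ \w^TH\w\ \le\ \shi\,\|\w\|^2\qquad\text{for all }\w\perp\bm{1}_n .
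\end{equation}

\subsection{Limits on the Steady-State Covariance}

\begin{theorem}\label{thm:cov}
For every admissible design,
\[
\begin{aligned}
  2\slo&\le\sigma_{ij}\le2\shi, &&\text{if } i=j,\\
  \tfrac12\slo-\tfrac32\shi&\le\sigma_{ij}\le\tfrac12\shi-\tfrac32\slo, &&\text{if } |i-j|=1,\\
  \slo-\shi&\le\sigma_{ij}\le\shi-\slo, &&\text{if } |i-j|>1.
\end{aligned}
\]
\end{theorem}

For uniform noise this is \cite[Theorem 4]{LSM}. It follows from \eqref{eq:key} by polarization, and the results below do not depend on it.

\subsection{A Lower Bound on the Risk of Cascading Collision}

In the notation \eqref{eq:psi}, the three constants of \cite[Theorem 5]{LSM} are\footnote{The infinite branch of $\mathcal{A}_0$ is printed in \cite{LSM} for $\ke\ge r/\sqrt{\slo}$, which leaves a gap after the finite branch. Here it covers the larger range $\ke\ge r/\sqrt{2\slo}$.}
\[
  \mathcal{A}_+=\Psi\Big(r-r\sqrt{\slo/\shi}\Big),\qquad
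  \mathcal{A}_0=\Psi\Big(r-\ke\sqrt{2\slo}\Big),\qquad
  \mathcal{A}_-=0 .
\]

\begin{theorem}\label{thm:main}
Consider an admissible design in the steady state. Let $j\ne i$, and let the $i$'th pair be observed at a distance $d^*\le r$; a collision is the case $d^*=0$.
\begin{enumerate}
\item[(i)] If $\sigma_{ij}\ge0$, then $\cass\ge\mathcal{A}_0$.
\item[(ii)] If $\sigma_{ij}>0$, then also $\cass\ge\mathcal{A}_+$, provided that
\begin{equation}\label{eq:cond}
  \ke\sqrt{2\shi}\ge r\qquad\text{or}\qquad 1-\sqrt{\slo/\shi}\ge 1/c .
\end{equation}
\item[(iii)] If $\sigma_{ij}<0$, then $\cass\ge\mathcal{A}_-$.
\end{enumerate}
\end{theorem}

This result contains all of \cite[Theorem 5]{LSM} except the bound $\mathcal{A}_+$ for parameters that violate \eqref{eq:cond}. The next subsection shows that the exception cannot be removed. The argument also applies to several observed pairs, for which \cite{LSM} gives no limit.

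\begin{corollary}\label{cor:multi}
For an admissible design in the steady state, if $\gamma_k\ge0$ and $d_k^*\le r$ for every $k\in\I$, then $\casm\ge\mathcal{A}_0$.
\end{corollary}

\subsection{Best Achievable Risk for Non-Adjacent Pairs}

To show sharpness we perturb the best complete graph. This requires the following properties of $f$.

\begin{lemma}\label{lem:f}
The function $f$ is continuous and positive on $S$. If $(s_1^\circ,s_2^\circ)$ minimizes $f$ on $\bar S$, then there are points $(s_1,s_2^\circ)\in\bar S$ arbitrarily close to it with $f(s_1,s_2^\circ)>\underline f$. In particular, $0<\underline f<\bar f<\infty$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Let the noise be uniform, $n\ge4$, $|i-j|>1$, and $d^*=0$. The infimum of $\cass$ over all admissible designs with $\sigma_{ij}>0$ equals $\mathcal{A}_0$. This value is attained by an admissible design with $\sigma_{ij}=0$. If \eqref{eq:cond} fails, then some admissible design has $\sigma_{ij}>0$ and $\cass<\mathcal{A}_+$.
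\end{theorem}

Hence, for uniform noise and $n\ge4$, the estimates of \cite[Theorem 5]{LSM} hold for all admissible designs and all pairs if and only if \eqref{eq:cond} holds. The condition fails, for example, when $c=1$ and $g$ is small. The proof in \cite{LSM} uses convexity of the AV@R in $\sigma_{ij}$ to pass to the largest allowed covariance. However, the supremum of a convex function can also lie at the other end of the interval, here $\sigma_{ij}\to0^+$. Our examples approach that end.

\subsection{Limits on the Complete Graph}

On the complete graph the residual is explicit, and \eqref{eq:key} gives \cite[Corollary 2]{LSM}.

\begin{corollary}\label{cor:complete}
Consider uniform noise and an admissible design whose graph is complete with equal weights. In the steady state, for any observed value $\bar d_i=d^*$,
\[
  \cass\ge\begin{cases}\mathcal{A}_0,&\text{if } |i-j|>1\\[2pt]
  \Psi\big(\tfrac12(3r-d^*-\ke\sqrt{6\slo})\big),&\text{if } |i-j|=1.\end{cases}
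\]
\end{corollary}

\section{Case Studies}\label{sec:case}

We take uniform noise, $r=2$, $\tau=0.04$, and $\varepsilon=0.1$, so that $\ke\approx1.755$. We use the values $\underline f\approx25.46$ and $\bar f\approx3633$ reported in \cite{LSM}. We have not verified these two values, and no proof depends on them. With them, the second alternative in \eqref{eq:cond} holds for $c\ge1.092$. This includes the value $c=1.1$ used in the simulations of \cite{LSM}.

\noindent\underline{An improved bound}: For $c=1.1$ and $g=10$, one has $\mathcal{A}_+=0$. Theorem \ref{thm:main} shows that the risk at a positively correlated pair is at least $\mathcal{A}_0\approx0.15$ for every admissible design.

\noindent\underline{A corrected bound}: For $c=1$ and $g=0.1$, one has $\mathcal{A}_+\approx0.091$. Theorem \ref{thm:sharp} gives admissible designs with $\sigma_{ij}>0$ and risk arbitrarily close to $\mathcal{A}_0\approx0.002$.

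\section{Conclusion and Discussion}

For admissible designs, the limits on the covariance and on the cascading risk both follow from \eqref{eq:key}, evaluated at $\et_i\pm\et_j$ and at the residual, respectively. One bound covers all pairs that are nonnegatively correlated with the collided pair, and it is sharp for non-adjacent pairs under uniform noise. We have not determined the exact best achievable risk for adjacent pairs or for negatively correlated pairs.

\appendix

\noindent\textbf{Proof of Lemma \ref{lem:steady}:}
For $k\ge2$, let $\varphi_k$ solve $\ddot\varphi(t)=-\lambda_k\dot\varphi(t-\tau)-\beta\lambda_k\varphi(t-\tau)$ with $\varphi=0$ for $t\le0$ and $\dot\varphi(0^+)=1$. It decays exponentially, and its Laplace transform is $1/\chi_k$. Put $\Phi(t)=\sum_{k\ge2}\varphi_k(t)\bm{q}_k\bm{q}_k^T$. The drift in \eqref{eq:dyn} decouples in the basis $\bm{q}_k$, so $P(\bm{x}_t-\bm{r})$ equals $\int_0^t\Phi(t-s)G\,\mathrm{d}\bm{\xi}_s$ plus a deterministic term that tends to zero. It is thus normal, and by the It\^o isometry it converges in law to $\mathcal{N}(\bm{0},H)$, where
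\begin{equation}\label{eq:H}
  \w^TH\w=\int_0^\infty\|G\,\Phi(t)\w\|^2\,\mathrm{d}t .
\end{equation}
The integrand lies between $g_{\min}^2$ and $g_{\max}^2$ times $\|\Phi(t)\w\|^2=\sum_{k\ge2}\varphi_k(t)^2(\bm{q}_k^T\w)^2$. With $(s_1,s_2)=(\lambda_k\tau,\beta\tau)$, the number
\[
  \tau^2e^{\mathrm{i}\omega}\chi_k(\mathrm{i}\omega/\tau)=s_1s_2+\mathrm{i}s_1\omega-\omega^2e^{\mathrm{i}\omega}
\]
has squared modulus equal to the denominator in \eqref{eq:f}. Plancherel's theorem then gives
$\int_0^\infty\varphi_k^2\,\mathrm{d}t=\frac1{2\pi\tau}\int_\R|\chi_k(\mathrm{i}\omega/\tau)|^{-2}\,\mathrm{d}\omega=\nu_k$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:formula}:}
By \eqref{eq:w},
\[
  \bar d_j=r+\sum_{k\in\I}\gamma_k(\bar d_k-r)+\w^T\bm{y}.
\]
For $l\in\I$, the covariance of $\w^T\bm{y}$ and $\bar d_l$ is $\sigma_{lj}-\sum_k\sigma_{lk}\gamma_k=0$. By joint normality, $\w^T\bm{y}$ is independent of the observed distances. Its variance is $\w^TH\w=\et_j^TH\w=\sigma_{jj}-\sum_k\sigma_{jk}\gamma_k$, which is positive because $\w$ is a nonzero vector in $\bm{1}_n^\perp$. So $\bar d_j$ is conditionally distributed as $\tilde\mu+\tilde\sigma Z$ with $Z$ standard normal. The $\varepsilon$-quantile of $Z$ is $\sqrt2\,\iota_\varepsilon$, and
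\[
  \mathbb{E}\big[Z\mid Z<\sqrt2\,\iota_\varepsilon\big]=\frac1{\sqrt{2\pi}\,\varepsilon}\int_{-\infty}^{\sqrt2\,\iota_\varepsilon}ze^{-z^2/2}\,\mathrm{d}z=-\ke .
\]
The conditional AV@R is therefore $\tilde\mu-\ke\tilde\sigma$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:cov}:}
The vectors $\w_\pm=\et_i\pm\et_j$ satisfy $\|\w_\pm\|^2=4\pm2t_{ij}$ and $4\sigma_{ij}=\w_+^TH\w_+-\w_-^TH\w_-$. By \eqref{eq:key},
\[
  (2+t_{ij})\slo-(2-t_{ij})\shi\ \le\ 2\sigma_{ij}\ \le\ (2+t_{ij})\shi-(2-t_{ij})\slo .
\]
Now substitute the values \eqref{eq:gram}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
(i) We have $\gamma=\sigma_{ij}/\sigma_{ii}\ge0$ and $t_{ij}\le0$. Theorem \ref{thm:formula} and \eqref{eq:key} give
\[
  \tilde\mu=r+\gamma(d^*-r)\le r,\qquad
  \tilde\sigma^2\ge\slo\,\|\et_j-\gamma\et_i\|^2=\slo\,(2-2\gamma t_{ij}+2\gamma^2)\ge2\slo .
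\]
As $\Psi$ is non-increasing, $\cass=\Psi(\tilde\mu-\ke\tilde\sigma)\ge\Psi(r-\ke\sqrt{2\slo})=\mathcal{A}_0$.

(ii) The first alternative in \eqref{eq:cond} says that $\ke\sqrt{2\slo}\ge r\sqrt{\slo/\shi}$, so $\mathcal{A}_0\ge\mathcal{A}_+$ and (i) applies. The second says that $\mathcal{A}_+=0$.

(iii) The risk is nonnegative by definition. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:multi}:}
Again $\tilde\mu\le r$, and $\|\w\|^2=2-2\sum_k\gamma_kt_{kj}+\|\sum_k\gamma_k\et_k\|^2\ge2$. Hence $\tilde\sigma^2\ge2\slo$ by \eqref{eq:key}, and we conclude as in (i) above. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:f}:}
Let $N(s_1,s_2,\omega)$ be the denominator in \eqref{eq:f}. It does not vanish on $S\times\R$, because a stable mode has no imaginary characteristic root. Also, $N/\omega^4\to1$ as $|\omega|\to\infty$, uniformly for bounded $(s_1,s_2)$. On each compact subset of $S$ we thus have $N\ge C(1+\omega^4)$ for some $C>0$. So $f$ is finite and positive, and it is continuous by dominated convergence.

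Fix $s_2=s_2^\circ$. The corresponding slice of $S$ is the interval $0<s_1<s^*\sin s^*$. The function $N$ is a quadratic polynomial in $s_1$ with coefficients of size $O(1+\omega^4)$. Therefore a bound $|N|\ge\frac C2(1+\omega^4)$ holds for complex $s_1$ near any given point of the slice, and $f(\cdot,s_2^\circ)$ is analytic on the slice. It is not constant: as $s_1\to0^+$ the integrand tends to $\omega^{-4}$, so $f\to\infty$ by Fatou's lemma. Consequently, $s_1^\circ$ is an isolated solution of $f(\cdot,s_2^\circ)=\underline f$.

It remains to check that the slice of $\bar S$ is an interval of positive length. From $\frac12\cot\frac12>0.9$ we get $s^*>\frac12$, and hence $s^*\sin s^*>\frac12\sin\frac12>0.2$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
Let $(s_1^\circ,s_2^\circ)$ minimize $f$ on $\bar S$, and set $\lambda=s_1^\circ/\tau$ and $\beta=s_2^\circ/\tau$. Since $|i-j|>1$, the vector $\bm{u}=\frac12(\et_i+\et_j)\perp\bm{1}_n$ has unit length, entries in $\{0,\pm\frac12\}$, and $\et_i^T\bm{u}=\et_j^T\bm{u}=1$. For $|\eta|<4\lambda/n$, the symmetric matrix
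\[
  L_\eta=\lambda P+\eta\,\bm{u}\bm{u}^T
\]
has zero row sums and negative off-diagonal entries. It is thus the Laplacian of a weighted complete graph. Its nonzero eigenvalues are $\lambda+\eta$, with eigenvector $\bm{u}$, and $\lambda$ on the orthogonal complement of $\bm{1}_n$ and $\bm{u}$. The design is admissible when $(s_1^\circ+\eta\tau,s_2^\circ)\in\bar S$, and Lemma \ref{lem:steady} then gives
\[
  H=\slo P+\theta\,\bm{u}\bm{u}^T,\qquad \theta=\frac{g^2\tau^3}{2\pi}\Big(f(s_1^\circ+\eta\tau,s_2^\circ)-\underline f\Big).
\]
Hence $\sigma_{ii}=\sigma_{jj}=2\slo+\theta$ and $\sigma_{ij}=\theta$. By Theorem \ref{thm:formula},
\[
  \cass=\Psi\left(r-\frac{r\theta}{2\slo+\theta}-\ke\sqrt{2\slo+\theta-\frac{\theta^2}{2\slo+\theta}}\right).
\]
For $\eta=0$ we have $\sigma_{ij}=0$ and $\cass=\mathcal{A}_0$. By Lemma \ref{lem:f}, there are admissible values $\eta\to0$ for which $\theta>0$ and $\theta\to0$. Along these values $\sigma_{ij}>0$, and $\cass\to\mathcal{A}_0$ by continuity of $\Psi$. Together with Theorem \ref{thm:main}(i), this shows that the infimum is $\mathcal{A}_0$.

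Finally, suppose that \eqref{eq:cond} fails. Then $x=r-r\sqrt{\slo/\shi}$ lies in $(0,r/c)$, and $r-\ke\sqrt{2\slo}>x$. It follows that $\mathcal{A}_0<\Psi(x)=\mathcal{A}_+$. The designs above therefore satisfy $\cass<\mathcal{A}_+$ once $\eta$ is close enough to zero. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:complete}:}
Here $H$ is a multiple of $P$, so $\gamma=t_{ij}/2$. If $|i-j|>1$, then $\tilde\mu=r$ and $\|\w\|^2=2$. If $|i-j|=1$, then $\tilde\mu=(3r-d^*)/2$ and $\|\w\|^2=3/2$. Apply Theorem \ref{thm:formula} and \eqref{eq:key}. \hfill$\square$

\end{document}
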